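# A Critical Sample Size for the Compact Support of Optimal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Trosset (1991) studied the probability density that, used as a kernel, minimizes the exact mean squared error of a density estimate in a first order Sobolev norm. His main theorem states that this kernel has compact support if the density $f$ being estimated is univariate, symmetric and light-tailed. We replace this sufficient condition with a necessary and sufficient one, valid in every dimension $d$, for Sobolev loss of every order $s\ge0$, and for every density $f\in H^s$. There is a critical sample size $N(f)\in[1,\infty]$, independent of $s$, below which the optimal kernel is everywhere positive and above which it has compact support. The critical size is finite whenever $d+2s\ge2$, and this condition is sharp. If $f\in H^{s+2}$, the radius of the support has exact order $n^{-1/(d+2s+4)}$. If also $s=0$, $1$ or $2$, the rescaled kernel converges, together with its support, to an Epanechnikov, quartic or triweight kernel on an ellipsoid.

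**Keywords:** Kernel shape, compact support, geometric compounding, variational inequality.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and consider the estimator

$$f_n(x):=\frac1n\sum_{i=1}^nK(x-X_i).$$

No bandwidth is singled out, since the whole function $K$ may depend on $n$. Watson and Leadbetter (1963) found the $K$ that minimizes the expected squared $L^2$ error. Their kernel can take negative values, and so can the resulting estimate.

Trosset (1991) required $K$ to be a probability density. He worked on the line and measured error in the Sobolev space $H^1$. His Theorem 4.1 states that the optimal kernel has compact support if $f$ is symmetric and $f'(x)/f(x)\to\infty$ as $x\to-\infty$. He acknowledged that these hypotheses seldom hold in nonparametric work.

To our knowledge, that theorem has remained the only general statement about the support of the constrained optimum at a fixed sample size. Epanechnikov (1969), Müller (1984) and, for densities with jumps, van Eeden (1985) optimized asymptotic criteria. The recent treatment of Kabgani and Lotfian (2026) is also asymptotic. Cline (1990) studied kernels that are optimal at each sample size, but without a sign constraint. Glad, Hjort and Ushakov (2003) restored nonnegativity by correcting the estimate rather than the kernel.

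The present paper determines when the support is compact. We write

$$\hat u(t):=\int e^{it\cdot x}u(x)\,dx,\qquad \langle t\rangle:=(1+|t|^2)^{1/2},\qquad \|u\|_\sigma^2:=(2\pi)^{-d}\int\langle t\rangle^{2\sigma}|\hat u(t)|^2dt ,$$

and $H^\sigma$ is the space of real distributions for which this norm is finite. **Throughout, $d\ge1$ and $s\ge0$ are fixed, and $f\in H^s$.** Our problem is

$$\text{(CWL)}\qquad\text{minimize }\ J_n(K):=E\|f_n-f\|_s^2\quad\text{over }K\in H^s\text{ with }K\ge0,\ \int K=1 .$$

The case $s=0$ is mean integrated squared error, and the case $d=s=1$ is Trosset's problem.

Theorem 4.1 below shows that the solution has unbounded support in only one circumstance: when the Watson–Leadbetter kernel is itself a probability density with unbounded support. This cannot happen beyond a critical sample size. In Trosset's problem the critical size is finite for every $f\in H^1$, with no condition on symmetry or tails. Theorems 4.2 and 4.3 describe the support as $n\to\infty$ when $f\in H^{s+2}$.

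We do not rely on Trosset's results, because some steps in his report need repair. The feasible set is not closed in $H^1$, as mass can escape to infinity. Moreover, the proof of his Theorem 4.1 uses the identity $f*\bar f(x)=f(\theta+x/2)$, where $\bar f(x):=f(-x)$ and $\theta$ is the center of symmetry. This cannot hold, since the right side integrates to 2. His conclusion is nevertheless correct for $n\ge2$, and is contained in Corollary 4.1.

## 2 The Unconstrained Problem

Put $p:=1/n$, $q:=1-p$ and $\phi:=|\hat f|^2$. Thus $\phi$ is the characteristic function of $X_1-X_2$. Parseval's formula gives

$$
\begin{aligned}
J_n(K)&=(2\pi)^{-d}\int\langle t\rangle^{2s}\big\{p(1-\phi)|\hat K|^2+\phi|1-\hat K|^2\big\}dt\\
&=(2\pi)^{-d}\int\langle t\rangle^{2s}(p+q\phi)|\hat K-\Phi_n|^2dt+\text{constant},
\end{aligned}\tag{2.1}
$$

where $\Phi_n:=\phi/(p+q\phi)$. The unconstrained minimizer is therefore the Watson–Leadbetter kernel $W_n$, defined by $\hat W_n=\Phi_n$, whatever the value of $s$. Since $0\le\Phi_n\le n\phi$, the function $W_n$ is even, bounded and continuous, belongs to $H^s$, and satisfies $W_n(0)>0$.

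These definitions make sense for all real $n\ge1$. Note that $W_1=f*\bar f$. We define the *critical sample size*

$$N=N(f):=\sup\{n\ge1: W_n\text{ is a probability density}\}\in[1,\infty].$$

The next lemma rests on geometric compounding, which also underlies the series (2.3) of Trosset (1991). In the terminology of Klebanov, Maniya and Melamed (1984), $N=\infty$ means that $X_1-X_2$ is geometrically infinitely divisible.

**Lemma 2.1** *$W_n$ is a probability density if and only if $n\le N$. If $1\le m<N$, then $W_m$ is everywhere positive, and for each unit vector $\theta$ there are $a,c>0$ such that*

$$\int_{\theta\cdot x>R}W_m(x)\,dx\ge ce^{-aR}\qquad\forall\ R\ge0.\tag{2.2}$$

**Proof.** Suppose that $W_n$ is a density. Let $1\le m<n$ and $\alpha:=m/n$. Direct substitution gives $\Phi_m=\alpha\Phi_n/(1-(1-\alpha)\Phi_n)$, so

$$W_m=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}W_n^{*k},$$

and the series converges uniformly. Hence $W_m$ is a density. If $N<\infty$, then $W_N$ is a density by Lévy's continuity theorem.

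Because $W_n$ is positive on a ball $B(0,2\delta)$, the function $W_n^{*k}$ is positive on $B(0,2k\delta)$. Thus $W_m>0$ everywhere. Finally, let $\kappa>0$ be the mass that $W_n$ gives to $\{\theta\cdot x>\delta\}$. Then $W_m$ gives mass at least $\alpha(1-\alpha)^{k-1}\kappa^k$ to $\{\theta\cdot x>k\delta\}$, which proves (2.2). □

**Proposition 2.1** *Let $\psi:=1/\phi-1$, with values in $[0,\infty]$.*

*(a) $N=1$ if, for some unit vector $\theta$,*

$$\liminf_{R\to\infty}R^{-1}\log\Pr(|\theta\cdot X_1|>R)=-\infty.\tag{2.3}$$

*(b) If $\psi(2t)>4\psi(t)$ for some $t$, then*

$$N\le\frac{3\psi(t)}{1-4\psi(t)/\psi(2t)} .$$

*(c) If $d+2s\ge2$, then $N<\infty$. If $d+2s<2$, then some $f\in H^s$ has $N=\infty$.*

*(d) Let $k$ be a normal density or a smooth density with compact support, and let $1\le n_0<\infty$. Then there is a density $f$, belonging to every $H^\sigma$, for which $N=n_0$ and $W_{n_0}=k*\bar k$.*

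**Proof.** (a) If $N>1$, apply (2.2) with $m=1$. This gives

$$2\Pr(|\theta\cdot X_1|>R/2)\ge\Pr(\theta\cdot(X_1-X_2)>R)\ge ce^{-aR},$$

contrary to (2.3).

(b) Since $1-\cos2z\le4(1-\cos z)$, every real characteristic function satisfies $1-\Phi(2t)\le4(1-\Phi(t))$. For $n\le N$, apply this to $1-\Phi_n=\psi/(n+\psi)$ and solve for $n$.

(c) If $N=\infty$, then (b) shows that $\psi(2t)\le4\psi(t)$ for all $t$. As $\psi$ is bounded near zero, $\psi\le C\langle t\rangle^2$, and so $\phi\ge c\langle t\rangle^{-2}$. Then $f\in H^s$ forces $d+2s<2$.

Conversely, $d+2s<2$ means that $d=1$ and $s<1/2$. The standard exponential density then lies in $H^s$. It has $\Phi_n(t)=(1+t^2/n)^{-1}$, which is a characteristic function for every $n$.

(d) With $p=1/n_0$, put $\hat f:=\sqrt p\,\hat k\,(1-q|\hat k|^2)^{-1/2}$. The binomial series exhibits $f$ as a mixture of the densities $k*(k*\bar k)^{*j}$, $j\ge0$. Also $|\hat f|\le|\hat k|$ and $\Phi_{n_0}=|\hat k|^2$. Hence $N\ge n_0$. Equality holds because $k*\bar k$ violates (2.2). □

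Two examples show that light tails are not needed to make $N$ small. For the standard Cauchy density, $\psi(t)=e^{2|t|}-1$. Choosing $t$ with $\psi(t)=5$ in (b) gives $N\le35$. Pólya's criterion applied to $\Phi_2(t)=1-\tanh|t|$ gives $N\ge2$.

For the double exponential density, $\phi(t)=(1+t^2)^{-2}$. If $n>1$, partial fractions show that $W_n$ is a nonzero multiple of $\operatorname{Im}(\zeta^{-1}e^{-\zeta|x|})$, where $\zeta^2=1+i\sqrt{n-1}$ and $\operatorname{Re}\zeta>0$. This function changes sign, so $N=1$. This corrects the example that ends Section 2 of Trosset (1991).

## 3 The Constrained Problem

Let $(\cdot,\cdot)$ denote the pairing of $H^{-s}$ with $H^s$. For $0\le h\le1$, let $L_h:=(h^2-\Delta)^s$ be the operator with symbol $w_h(t):=(h^2+|t|^2)^s$; it is the identity if $s=0$. We also introduce the finite measure

$$\nu(dt):=(2\pi)^{-d}\langle t\rangle^{2s}\phi(t)\,dt ,$$

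whose density is bounded away from zero near the origin.

**Theorem 3.1** *Problem (CWL) has a unique solution $K_n$, and $K_n$ is even. Let*

$$F_n(x):=\int\cos(t\cdot x)\,\{1-q\hat K_n(t)\}\,\nu(dt).$$

*There is a number $\lambda_n\ge0$ such that*

$$p\,(L_1K_n,\eta K_n)=\int(F_n-\lambda_n)\,\eta K_n\tag{3.1}$$

*for $\eta\equiv1$ and for every nonnegative $\eta\in C_c^\infty$. If $n\le N$, then $K_n=W_n$. If $n>N$, then $\lambda_n>0$.*

**Proof.** We first relax the mass constraint. The set $\mathcal K:=\{K\in H^s:K\ge0,\ \int K\le1\}$ is convex, and it is closed by Fatou's lemma. By (2.1), $J_n$ is a constant plus the squared distance to $W_n$ in an equivalent Hilbert norm. It therefore has a unique minimizer $K$ on $\mathcal K$. Reflection preserves $J_n$, so $K$ is even.

Define $F_n$ from this $K$. One half of the derivative of $J_n$ at $K$ is $V:=pL_1K-F_n$, and

$$\hat V=\langle t\rangle^{2s}(p+q\phi)(\hat K-\Phi_n).$$

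Optimality means that $(V,M-K)\ge0$ for all $M\in\mathcal K$. Taking $M=0$ shows that $\lambda_n:=-(V,K)\ge0$. Taking $M$ of unit mass and rescaling gives

$$(V,M)+\lambda_n\int M\ge0\qquad\text{for all nonnegative }M\in H^s\cap L^1.\tag{3.2}$$

If $\lambda_n>0$, then (3.2) with $M=K$ yields $\int K=1$.

Suppose instead that $\lambda_n=0$. Any nonnegative $M\in C_c^\infty$ satisfies $M\le Ce^{-\epsilon|x|^2}$ for all $0<\epsilon\le1$, with $C$ independent of $\epsilon$. Since $\hat V$ is continuous and polynomially bounded, letting $\epsilon\to0$ gives

$$0\le(V,M)\le C\,(V,e^{-\epsilon|x|^2})\longrightarrow C\,\hat V(0)=C\Big(\int K-1\Big)\le0 .$$

Hence $V=0$. Thus $K=W_n$ and $\int K=\Phi_n(0)=1$, so that $n\le N$.

In both cases $K$ has unit mass, and so it is the unique solution of (CWL). If $n\le N$, the unconstrained minimizer is feasible, so $K=W_n$.

Finally, (3.2) is an equality for $M=K$. For $0\le\eta\le1$, apply (3.2) to $\eta K$ and to $(1-\eta)K$. The two nonnegative quantities sum to zero, so both vanish. This gives (3.1), and general $\eta$ follow by scaling. □

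When $s=0$, (3.1) and (3.2) say that $K_n=n(F_n-\lambda_n)_+$. Since $F_n$ vanishes at infinity, $\lambda_n>0$ then gives compact support at once.

When $s>0$, we face an obstacle problem that may be nonlocal and, for $s>1$, has no maximum principle. Compact support for second order variational inequalities was studied by Brezis (1974), and Bernis (1984) used energy and interpolation inequalities for differential operators of arbitrary order. The next lemma combines the latter idea with the iteration of De Giorgi (1957). We track nonlocal tails in the spirit of Di Castro, Kuusi and Palatucci (2016). Uniformity in $h$ will be needed when $n\to\infty$.

We begin with three estimates, whose constants depend only on $d$ and $s$. In each, $v\in H^s\cap L^1$.

*Off-support bound.* Outside the support of $v$, $L_hv$ is a continuous function and

$$|L_hv(x)|\le C\int|x-y|^{-d-2s}|v(y)|\,dy.\tag{3.3}$$

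For integer $s$ the left side is zero. Otherwise, substitute $z=h^2+|t|^2$ in

$$z^s=\frac1{\Gamma(-s)}\int_0^\infty\Big\{e^{-\tau z}-\sum_{0\le k<s}\frac{(-\tau z)^k}{k!}\Big\}\tau^{-s-1}d\tau .$$

The polynomial terms are differential operators and contribute nothing off the support. The exponential term gives $e^{-\tau h^2}$ times the heat kernel, and integration in $\tau$ gives (3.3).

*Cutoffs.* For $\chi\in C_c^\infty$, put $[\chi]:=\int\langle t\rangle^{2s+1}|\hat\chi(t)|\,dt$. Then

$$\|\chi v\|_\sigma\le C[\chi]\|v\|_\sigma\quad(\sigma=s,\ s-1),\qquad\|\chi L_hv-L_h(\chi v)\|_{-s}\le C[\chi]\|v\|_{s-1}.\tag{3.4}$$

Both follow from Young's convolution inequality in the Fourier domain. The first uses Peetre's inequality $\langle t\rangle^\sigma\le C\langle t-\tau\rangle^{|\sigma|}\langle\tau\rangle^\sigma$. The second uses

$$|w_h(t)-w_h(\tau)|\le C\langle t-\tau\rangle^{2s+1}\langle t\rangle^s\langle\tau\rangle^{s-1}.$$

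If $|\tau|\ge1$ and $|t-\tau|\le|\tau|/2$, this follows from the mean value theorem. In the remaining case it holds because $\langle t\rangle$ and $\langle\tau\rangle$ are both at most $C\langle t-\tau\rangle$.

*Coercivity and interpolation.* With $\beta:=1/(s+d)\in(0,1]$,

$$\|v\|_s^2\le C\{(L_hv,v)+\|v\|_{s-1}^2\},\qquad\|v\|_{s-1}\le C\|v\|_s^{1-\beta}\|v\|_{L^1}^{\beta}.\tag{3.5}$$

The first holds because $\langle t\rangle^{2s}\le C(w_h(t)+\langle t\rangle^{2s-2})$. The second follows from Hölder's inequality, since $s-1=(1-\beta)s-\beta d$ and $\|v\|_{-d}\le C\|v\|_{L^1}$.

**Lemma 3.1** *Given $r,\gamma>0$, there is $\epsilon=\epsilon(d,s,r,\gamma)>0$ with the following property. Suppose that $0\le h\le1$, $u\ge0$, $\|u\|_s+\|u\|_{L^1}\le\epsilon$, and*

$$(L_hu,\eta u)\le-\gamma\int\eta u\tag{3.6}$$

*for all nonnegative $\eta\in C_c^\infty(B(x_0,r))$. Then $u=0$ almost everywhere on $B(x_0,r/2)$.*

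**Proof.** The constants $C$ and $A\ge2$ below depend only on $d,s,r,\gamma$, and may be enlarged finitely many times. We take $\epsilon\le1$.

Let $B_j$ be the ball about $x_0$ of radius $r(1+2^{-j})/2$. Choose $\chi_j\in C_c^\infty(B_{2j})$ with $0\le\chi_j\le1$, $\chi_j=1$ on $B_{2j+1}$, and $[\chi_j]\le A^{j+1}$. Put

$$u_j:=\chi_j^2u,\qquad e_j:=\|\chi_ju\|_s^2+\int u_j .$$

By (3.4), $e_0\le\delta:=C\epsilon$.

Fix $j\ge0$ and write $\chi:=\chi_{j+1}$, so that $\chi u=\chi u_j$. We decompose

$$u-u_j=(u-u_0)+\sum_{0\le i<j}(u_i-u_{i+1}).$$

All the terms are nonnegative. The first has mass at most $\epsilon$ and is supported at distance at least $r/8$ from $\operatorname{supp}\chi$. The term $u_i-u_{i+1}$ has mass at most $e_i$ and vanishes on $B_{2i+3}$, while $\operatorname{supp}\chi\subset B_{2i+4}$. Its support is therefore at distance at least $r2^{-2i-5}$ from $\operatorname{supp}\chi$. By (3.3),

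$$|L_h(u-u_j)|\le T_j:=C\epsilon+\sum_{0\le i<j}A^{i+1}e_i\qquad\text{on }\operatorname{supp}\chi .$$

Suppose that $T_j\le\gamma/2$. Then (3.6) with $\eta=\chi^2$ gives

$$(L_hu_j,\chi^2u_j)+\frac\gamma2\int u_{j+1}\le0 .$$

Commuting one factor $\chi$ with $L_h$ and using (3.4), we obtain

$$(L_h(\chi u),\chi u)+\frac\gamma2\int u_{j+1}\le C[\chi]\,\|u_j\|_{s-1}\|\chi u\|_s .$$

Now use the first part of (3.5) and the bound $\|\chi u\|_{s-1}\le C[\chi]\|u_j\|_{s-1}$. After absorbing $\|\chi u\|_s$ on the left, we find that

$$e_{j+1}\le C[\chi]^2\|u_j\|_{s-1}^2 .$$

Also $\|u_j\|_s\le C[\chi_j]e_j^{1/2}$ and $\|u_j\|_{L^1}\le e_j$. The second part of (3.5) therefore gives

$$T_j\le\gamma/2\quad\Longrightarrow\quad e_{j+1}\le A^{j+1}e_j^{1+\beta}.\tag{3.7}$$

Put $D:=(2A)^{1/\beta}\ge2A$. Choose $\epsilon$ so small that $C\epsilon+2A\delta\le\gamma/2$ and $A\delta^\beta\le1/D$. We claim that $e_j\le\delta D^{-j}$ for all $j$. This holds for $j=0$. If it holds up to $j$, then $T_j\le C\epsilon+2A\delta\le\gamma/2$, and (3.7) gives

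$$e_{j+1}\le A^{j+1}\delta^{1+\beta}D^{-j}(2A)^{-j}\le\delta D^{-j-1}.$$

This proves the claim. Hence $\int_{B(x_0,r/2)}u\le e_j\to0$. □

**Lemma 3.2** *Let $\mathcal U$ be a set of probability densities that is relatively compact in both $H^s$ and $L^1$, and let $\gamma,R_0>0$. Then there is $R<\infty$ with the following property. If $U\in\mathcal U$ satisfies (3.6) for some $h\in[0,1]$ and all nonnegative $\eta\in C_c^\infty(\{|x|>R_0\})$, then $U$ is supported in $\{|x|\le R\}$.*

**Proof.** Fix $\xi\in C_c^\infty(B(0,3))$ with $0\le\xi\le1$ and $\xi=1$ on $B(0,2)$. Put $u:=\xi(\cdot-x_0)U$. These multiplication operators are bounded on $H^s$ and on $L^1$, uniformly in $x_0$. They annihilate any given test function once $|x_0|$ is large. By density and compactness, $\|u\|_s+\|u\|_{L^1}\to0$ as $|x_0|\to\infty$, uniformly over $\mathcal U$.

On $B(x_0,1)$, for $|x_0|>4$, (3.3) gives

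$$|L_h(U-u)|\le C\big(|x_0|/2-1\big)^{-d-2s}+C\int_{|y|\ge|x_0|/2}U ,$$

and this also tends to zero uniformly. Hence, for all sufficiently large $|x_0|$, the function $u$ satisfies (3.6) on $B(x_0,1)$ with $\gamma/2$ in place of $\gamma$. By Lemma 3.1, $U$ vanishes on $B(x_0,1/2)$. □

## 4 Properties of Optimal Kernels

We can now prove the main result.

**Theorem 4.1** *Let $d\ge1$ and $s\ge0$, and let $f\in H^s$ be any probability density.*

*(i) If $n<N(f)$, then $K_n=W_n$, and this kernel is everywhere positive.*

*(ii) If $n=N(f)$, then $K_n=W_n$.*

*(iii) If $n>N(f)$, then $K_n$ has compact support.*

*Consequently, $K_n$ has compact support unless $W_n$ is a probability density with unbounded support, in which case it does not.*

**Proof.** Parts (i) and (ii) follow from Lemma 2.1 and Theorem 3.1. If $n>N$, then $\lambda_n>0$. By the Riemann–Lebesgue lemma, $F_n\le\lambda_n/2$ outside some ball. By (3.1), $K_n$ satisfies (3.6) there with $h=1$ and $\gamma=n\lambda_n/2$. Apply Lemma 3.2 with $\mathcal U=\{K_n\}$. □

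Proposition 2.1(d) shows that every finite critical size occurs. It also shows that, in case (ii), the support may be compact or may be all of $\mathbb R^d$. Parts (a) and (c) of the same proposition give the following.

**Corollary 4.1** *Let $f\in H^s$.*

*(a) If (2.3) holds for a single direction $\theta$, then $K_n$ has compact support for every $n\ge2$.*

*(b) If $d+2s\ge2$, then $K_n$ has compact support for all sufficiently large $n$. If $d+2s<2$, then there is an $f\in H^s$ for which $K_n$ is everywhere positive for every $n$.*

Trosset's hypotheses imply that $f(x)=O(e^{-a|x|})$ for every $a$, and hence imply (2.3). Part (a) thus contains his theorem for $n\ge2$. The restriction on $n$ is needed, because $K_1=f*\bar f$. Part (b) applies to every admissible density in his problem, and to every square-integrable multivariate density under $L^2$ loss.

We next ask how large the support is. Assume that $f\in H^{s+2}$, or equivalently that $\int|t|^4\nu(dt)<\infty$. Put

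$$h=h_n:=n^{-1/(d+2s+4)},\qquad U_n(y):=h^dK_n(hy),\qquad R_n:=\sup\{|x|:x\in\operatorname{supp}K_n\}.$$

Let $\mathcal A$ be the set of even probability densities in $H^s$ with finite second moments. For $U\in\mathcal A$, define

$$b_U(t):=\frac12\int(t\cdot y)^2U(y)\,dy,\qquad Q_U(y):=\frac12\int(t\cdot y)^2b_U(t)\,\nu(dt),$$

$$I(U):=(L_0U,U)+\int b_U^2\,d\nu .$$

The quadratic forms $b_U$ and $Q_U$ are positive definite, and $I$ is strictly convex.

**Theorem 4.2** *Suppose that $f\in H^{s+2}$. Then $I$ has a unique minimizer $U_*$ on $\mathcal A$, and $U_n\to U_*$ in $H^s$ and in $L^1$. Moreover, there are constants $0<c<C<\infty$ such that*

$$c\,n^{-1/(d+2s+4)}\le R_n\le C\,n^{-1/(d+2s+4)}$$

*for all sufficiently large $n$.*

**Proof.** If $K=h^{-d}U(\cdot/h)$ is an even density, then (2.1) and $p=h^{d+2s+4}$ give

$$h^{-4}J_n(K)=(L_hU,U)+\int\Big\{\frac{1-\hat U(ht)}{h^2}\Big\}^2\nu(dt)+O(h^{d+2s}),\tag{4.1}$$

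where the remainder is uniform in $U$. For fixed $U\in\mathcal A$, the expression in braces lies between $0$ and $b_U(t)$. Hence

$$\limsup h^{-4}J_n(K_n)\le\inf_{\mathcal A}I .$$

Put $b_n(t):=h^{-2}(1-\hat U_n(ht))\ge0$. By (4.1), $U_n$ is bounded in $H^s$ and $b_n$ is bounded in $L^2(\nu)$. For a small fixed $\delta$, it follows that

$$\int\min(|y|^2,h^{-2})\,U_n(y)\,dy\le C\int_{|t|<\delta}b_n(t)\,dt\le C' .$$

The sequence $U_n$ is therefore tight. Along a subsequence it converges, weakly in $H^s$ and in distribution, to an even density $U_*$.

The nonnegative functions $h^{-2}(1-\cos(ht\cdot y))$ converge to $(t\cdot y)^2/2$ locally uniformly in $y$. Therefore $\liminf b_n\ge b:=b_{U_*}$ pointwise. Also $\hat U_n\to\hat U_*$ pointwise. Fatou's lemma now gives

$$\liminf(L_hU_n,U_n)\ge(L_0U_*,U_*),\qquad\liminf\int b_n^2\,d\nu\ge\int b^2d\nu .$$

In particular, $b$ is finite almost everywhere near zero, so $U_*\in\mathcal A$. Thus $U_*$ is the unique minimizer of $I$, and both terms converge to their lower bounds.

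Since $w_h\ge w_0$, we also have $(L_0U_n,U_n)\to(L_0U_*,U_*)$. Together with the bounded pointwise convergence of $\hat U_n$, this gives $U_n\to U_*$ in $H^s$. Tightness then gives convergence in $L^1$. Similarly, $\liminf\int b_nb\,d\nu\ge\int b^2d\nu$ gives $b_n\to b$ in $L^2(\nu)$. By uniqueness, all these limits hold along the full sequence. Convergence in $L^1$ implies that $\liminf R_n/h>0$.

For the upper bound, we rescale (3.1) to obtain

$$(L_hU_n,\eta U_n)=\int(\ell_n-Q_n)\,\eta U_n ,\tag{4.2}$$

where $\ell_n:=h^{-4}(F_n(0)-\lambda_n)$ and

$$Q_n(y):=\int\frac{1-\cos(ht\cdot y)}{h^2}\,a_n(t)\,\nu(dt),\qquad a_n:=h^{-2}(1-q\hat K_n)\ge0 .$$

Now $a_n=b_n+ph^{-2}\hat K_n\to b$ in $L^2(\nu)$, and $|t|^2\in L^2(\nu)$. Hence $Q_n\to Q_{U_*}$ locally uniformly. Taking $\eta\equiv1$ in (4.2) gives

$$\ell_n=(L_hU_n,U_n)+\int a_nb_n\,d\nu\longrightarrow I(U_*).$$

We also need a global lower bound on $Q_n$. Consider

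$$h^2Q_n(x/h)=\int(1-\cos(t\cdot x))\,a_n\,d\nu .$$

For $|x|\le1$, this is at least $\frac13\int_{|t|\le1}(t\cdot x)^2a_n\,d\nu$, which is at least $c|x|^2$ for large $n$. For $|x|\ge1$, it converges uniformly to $\int(1-\cos(t\cdot x))\,b\,d\nu$. That function is continuous and positive there, and it tends to $\int b\,d\nu>0$ at infinity. Thus

$$Q_n(y)\ge c\min(|y|^2,h^{-2})\qquad\text{for all }y\text{ and all large }n.$$

Consequently there is an $R_0$ such that $\ell_n-Q_n\le-1$ on $\{|y|>R_0\}$ for all large $n$. The set $\{U_n\}$ is relatively compact in $H^s$ and in $L^1$. By (4.2) and Lemma 3.2, the supports of $U_n$ eventually lie in one fixed ball. □

For the first three integer orders, both the limit and the limiting support can be identified. The profiles are those of Epanechnikov (1969) and Müller (1984). What is added here is that the exact finite-sample optima, and their supports, converge to them. For a positive definite matrix $S$, let $U_S$ be the probability density proportional to $(1-y^TSy)_+^{s+1}$.

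**Theorem 4.3** *Suppose that $s\in\{0,1,2\}$ and $f\in H^{s+2}$. Then $U_*=U_S$, where $S$ minimizes $I(U_S)$ over positive definite matrices. The sets $h_n^{-1}\operatorname{supp}K_n$ converge in the Hausdorff metric to the ellipsoid $\mathcal E:=\{y:y^TSy\le1\}$. If $d=1$, then*

$$R_n\sim\Big(\frac{c_s}{n\,\|f''\|_s^2}\Big)^{1/(2s+5)},\qquad c_0=15,\quad c_1=315,\quad c_2=14175 .$$

**Proof.** The covariance matrix of $U_S$ is $S^{-1}/(d+2s+4)$. Hence the second term of $I(U_S)$ diverges if the least eigenvalue $\mu$ of $S$ tends to zero. The first term is at least $c(\det S)^{1/2}\mu^s$. A minimizing $S$ therefore exists.

Write $U:=U_S=c\rho_+^{s+1}$, where $\rho:=1-y^TSy$. Let $P:=c(-\Delta)^s\rho^{s+1}$, an even polynomial of degree at most two. Differentiation in the sense of distributions gives

$$L_0U=P\,1_{\mathcal E}+\omega .$$

Here $\omega=0$ for $s=0,1$. For $s=2$, $\omega$ is surface measure on $\partial\mathcal E$ multiplied by $6c|\nabla\rho|^3$. On $\partial\mathcal E$, the values of $P$ for $s=0,1,2$ are respectively

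$$0,\qquad-8c|Sy|^2,\qquad-96c\,\{|Sy|^2\operatorname{tr}S+2y^TS^3y\}.$$

In each case $\omega\ge0$, and $P\le0$ on $\partial\mathcal E$.

Write $P+Q_U=\ell+y^TGy$, with $G$ symmetric. For small $|\tau|$, the density $\det(\mathrm{Id}+\tau G)\,U(y+\tau Gy)$ again has the form $U_{S'}$. Since $U\in H^{s+1}$ has compact support, this curve is differentiable in $H^s$ at $\tau=0$, with derivative $\dot U=\operatorname{div}(UGy)$. When $s=2$, $\dot U$ vanishes on $\partial\mathcal E$. The minimality of $S$ gives

$$0=(L_0U,\dot U)+\int Q_U\dot U=\int(\ell+y^TGy)\operatorname{div}(UGy)\,dy=-2\int|Gy|^2U(y)\,dy .$$

Hence $G=0$ and $P=\ell-Q_U$. It follows that $Q_U\ge\ell$ on $\partial\mathcal E$, and by homogeneity that $Q_U>\ell$ outside $\mathcal E$.

For any $M\in\mathcal A$, convexity now gives

$$\tfrac12\{I(M)-I(U)\}\ge(L_0U,M-U)+\int Q_U(M-U)=\int M\,d\omega+\int_{\mathcal E^c}(Q_U-\ell)M\ge0 .$$

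(For $s=2$, the integral against $\omega$ is that of the trace of $M$.) Thus $U=U_*$. Moreover, $\ell=(L_0U,U)+\int Q_UU=I(U_*)$.

Let $y_0\notin\mathcal E$, and choose $r$ so that the closure of $B(y_0,3r)$ misses $\mathcal E$. The proof of Theorem 4.2 shows that $\ell_n-Q_n\to\ell-Q_U$ locally uniformly. So there is a $\gamma>0$ with $\ell_n-Q_n\le-\gamma$ on $B(y_0,r)$ for all large $n$.

With $\xi$ as in Lemma 3.2, the functions $u:=\xi((\cdot-y_0)/r)\,U_n$ tend to zero in $H^s$ and in $L^1$. Because $s$ is an integer, $L_h$ is local, so (4.2) shows that $u$ satisfies (3.6) on $B(y_0,r)$. By Lemma 3.1, $U_n$ vanishes on $B(y_0,r/2)$ for all large $n$.

The supports of $U_n$ are eventually uniformly bounded. A finite covering therefore shows that they eventually lie in any given neighborhood of $\mathcal E$. Conversely, $L^1$ convergence shows that they eventually meet every open ball that meets $\mathcal E$. This proves Hausdorff convergence.

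If $d=1$ and $\mathcal E=[-a,a]$, then

$$I(U_S)=\kappa_sa^{-2s-1}+\frac{a^4\|f''\|_s^2}{4(2s+5)^2},\qquad\kappa_0=\tfrac35,\quad\kappa_1=\tfrac{15}7,\quad\kappa_2=35 .$$

The minimum occurs at $a^{2s+5}=(2s+1)(2s+5)^2\kappa_s/\|f''\|_s^2$, which gives the stated constants. □

## 5 Discussion

Trosset's theorem attributes compact support to light tails of $f$. Theorem 4.1 shows that compact support follows whenever the sign constraint is binding. Light tails are one way of making it bind, and when $d+2s\ge2$ a large enough sample is another. Even for Cauchy data, the optimal kernel has compact support for every $n\ge36$ and every $s\ge0$.

Trosset also recalled the computational case for the quartic kernel. Theorem 4.3 gives that kernel a statistical justification under his own criterion. For every density $f\in H^3$ on the line, the rescaled solution of his problem converges to the quartic kernel, and the half-width of its support is asymptotic to

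$$\Big\{\frac{315}{n\int\big(f''^{\,2}+f'''^{\,2}\big)}\Big\}^{1/7}.$$

We have not found a closed form for $N(f)$ in general. Nor have we identified $U_*$ for orders other than $0$, $1$ and $2$; there, Theorem 4.2 gives the order of $R_n$ but not its constant.
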